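# Limits of Finite-Memory Models for Recurrence Intervals of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the threshold events of a stationary Gaussian process can have durations that are independent, or Markov of some finite order. We show that they cannot, at any threshold, provided that the spectral measure has infinite support and the process is not white noise. In discrete time, the result concerns the intervals between successive exceedances and needs no other assumption. In continuous time, it concerns the alternating intervals spent above and below the threshold, and the only further assumption is a finite crossing rate. For these processes, therefore, the independent interval approximation is never exact, and neither is any Wold or mixture transition distribution model. For infinitely differentiable processes, we reach the same conclusion for the intervals between upcrossings. The results are qualitative and do not bound the error of a finite-memory approximation.

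## 1 Introduction

Recurrence intervals record how long a fluctuating signal takes to come back above a threshold. They are used to study floods, storms and large price changes. Under weak dependence, the upcrossings of a Gaussian signal become Poisson as the threshold grows (Leadbetter et al., 1983). At a fixed threshold, the joint law of the intervals has resisted calculation since the work of Rice (1945). The usual remedy is to model the intervals directly, letting each depend on a bounded number of its predecessors. This article determines whether such a model can be correct for a Gaussian signal.

The remedy goes back to McFadden (1956, 1958), who examined the hypotheses that the intervals between zeros are independent or form a Markov chain. The first hypothesis later became the independent interval approximation of statistical physics (Derrida et al., 1996; Majumdar et al., 1996), which is often very accurate, also at nonzero levels (Sire, 2008). The second leads to the point processes of Wold (1948). Recently, Zheng, Kottas and Sansó (2024) constructed mixture transition distribution (MTD) point processes, whose durations are Markov of arbitrary finite order with a prescribed marginal law. Motivated by the dependence among recurrence intervals discussed by Santhanam and Kantz (2008), they fitted a model of order 15 to exceedances of water vapor transport. They treat the order as an upper bound on the effective memory. This raises the question of whether any finite order is enough.

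Two negative results are known to us. Longuet-Higgins (1962) derived small-interval expansions at level zero, for covariances that are regular at the origin or have one particular singularity there. Expansions of this kind contradict independence, and our treatment of infinitely differentiable processes follows that route. They are not available for a general covariance. In discrete time, Slud (1989) proved that clipping a dependent Gaussian sequence cannot produce a binary Markov chain of finite order. Markov *durations* are a much weaker requirement, because even a renewal process remembers an unbounded stretch of the past.

We settle the question for every order, every threshold and every spectral measure with infinite support, assuming in continuous time that the crossing rate is finite. The only process with finite memory is discrete-time white noise. We assume nothing about the decay or the signs of the correlations, and no smoothness beyond a finite crossing rate. To our knowledge, the conclusion is new in this generality even for renewal processes.

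Section 2 defines duration memory, states the results and explains the arguments through examples. Section 3 discusses their scope. The Supplementary Material contains the proofs.

## 2 Threshold point processes

Let $Z$ be a real stationary Gaussian process on $\mathbb Z$ or $\mathbb R$, with mean zero and variance one. Write
$$r(t)=E[Z(0)Z(t)]=\int e^{i\omega t}\,\sigma(d\omega).$$
Fix $u\in\mathbb R$ and set $B(t)=\mathbf 1\{Z(t)>u\}$. Throughout, **the spectral measure $\sigma$ has infinite support**. This excludes only random trigonometric polynomials, and it holds for every ergodic $Z$.

### 2.1 Duration memory

In discrete time, the events are the times $n$ with $B(n)=1$. In continuous time, they are the crossings of $u$, each marked as upward or downward. In that case we assume $\int\omega^2\,d\sigma<\infty$, which by Rice's formula is equivalent to a finite crossing rate. Denote the event times by $t_i$ and the durations by $x_i=t_i-t_{i-1}$. We consider the durations under the Palm distribution, that is, as seen from a typical event.

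**Definition 1.** The durations have *memory* $L\ge0$ if the conditional law of $x_i$, given all earlier durations and marks, depends only on $x_{i-1},\dots,x_{i-L}$ and, in continuous time, on the mark at $t_{i-1}$.

*Remark 1.* Memory 0 gives a renewal process in discrete time and an alternating renewal process in continuous time. An MTD point process of order $L$ has memory $L$, as does the cluster extension of Zheng et al. (2024). Definition 1 imposes no form on the transition law.

*Remark 2.* Some assumption on $\sigma$ is needed, since a random sinusoid has periodic crossing intervals. The Gaussian marginal is not essential: a strictly increasing transformation of the signal and the threshold leaves the events unchanged.

### 2.2 Properties in discrete time

**Theorem 1.** *Let $Z$ be a stationary Gaussian sequence whose spectral measure has infinite support, and let $u\in\mathbb R$. The intervals between successive exceedances of $u$ have memory $L$ for some finite $L$ if and only if $r(n)=0$ for all $n\ne0$.*

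If $B$ is a Markov chain of finite order, its durations have finite memory. Theorem 1 therefore implies the conclusion of Slud (1989) for these sequences. At $u=0$ the two properties are equivalent, by the symmetry between zeros and ones. At other thresholds that symmetry is lost.

Finite memory supplies many functions of the binary past that are uncorrelated with the binary future. The proof tests them against functions of the distant future whose low-order Hermite terms vanish. It deduces that they stay centered under arbitrarily large shifts of the mean in a suitable direction, which is impossible. Covariances of finite range need a separate argument, as does an exceptional family illustrated next.

**Example 1: Exponentially decaying correlations.** Suppose that $r(n)=c\lambda^n$ up to an exponentially smaller error, where $0<\lambda<1$ and $c\neq0$. Widely spaced future observations detect the $k$th derivative with respect to the mean through the factor
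$$\prod_{j=1}^k(1+q+\dots+q^{j-1}),\qquad q=1-c.$$
For a first-order autoregression, $q=0$ and the factor is one. For $r(n)=\operatorname{sech}(an)$, we have $q=-1$ and the factor vanishes for all $k\ge2$. We handle such cases by analytic continuation to imaginary correlations.

### 2.3 Properties in continuous time

**Theorem 2.** *Let $Z$ be a stationary Gaussian process on $\mathbb R$ whose spectral measure has infinite support and a finite second moment. For every $u\in\mathbb R$ and every finite $L$, the intervals between successive crossings of $u$ fail to have memory $L$.*

*Remark 3.* If $u=0$, or if $Z$ is ergodic, the unmarked durations are not Markov of any order either. For $u=0$, the mark of a crossing is independent of the durations. For ergodic $Z$ and $u\ne0$, it is determined by the past durations, because the fractions of time above and below $u$ differ.

Suppose that $Z$ has exactly $k<\infty$ mean-square derivatives. A tight cluster of crossings at time zero forces $(Z,Z',\dots,Z^{(k)})(0)$ to approach $(u,0,\dots,0)$. We show that, in the limit, the positions of a fixed number of those crossings reveal nothing else. Finite memory then forces $Z$ to be a continuous-time autoregression. These processes are excluded by studying a self-adjoint operator associated with $k$-fold zeros.

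**Example 2: Matérn processes.** Take a spectral density proportional to $(1+\omega^2)^{-\nu-1/2}$. Theorem 2 covers all $\nu>1$. The cluster argument suffices unless $\nu\in\{3/2,5/2,\dots\}$, where $Z$ is an autoregression and the operator argument is needed. At $\nu=1/2$, $Z$ is the Ornstein–Uhlenbeck process. It does regenerate at the threshold, but its crossing rate is infinite.

### 2.4 Extension to upcrossings

Sometimes only the onset of each exceedance is recorded. Discarding the downcrossings could in principle create a Markov structure. For smooth processes it does not.

**Proposition 1.** *If $\sigma$ has infinite support and finite moments of all orders, then the intervals between successive upcrossings of any level do not form a Markov chain of any finite order.*

## 3 Summary and discussion

Under the assumptions of Theorems 1 and 2, a dependent Gaussian signal has no true finite order for its durations. The order of an MTD or Wold model fitted to such data is a tuning parameter of an approximation. This remains so when the signal is itself Markov, or has finite dependence range.

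The proofs rely on rare configurations and on very small correlations, so they are compatible with the practical accuracy of these models. Three questions remain open here. The first is how fast the best approximation improves with $L$. The second is whether Proposition 1 holds without smoothness. The third concerns models that carry unbounded memory in a hidden state, which Definition 1 does not cover.

---

# Supplementary Material

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. We use the identity of Plackett (1954): the derivative of a Gaussian density with respect to the covariance of two coordinates equals its mixed derivative with respect to their means. In particular, an upper orthant probability has a strictly positive derivative in each correlation.

## S1 Theorem 1

White noise has independent geometric durations. For the converse, suppose throughout this section that $r(n)\neq0$ for some $n\ge1$ and that the durations have memory $L$, with $L$ minimal. We derive a contradiction.

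Write $B_i=B(i)$. For a finite set $I\subset\mathbb Z$, the covariance matrix $R_I$ of $(Z(i))_{i\in I}$ is nonsingular, since $\sigma$ has infinite support. Every finite binary word therefore has positive probability.

A *separator* is a word that begins and ends with 1 and contains exactly $L+1$ ones. Memory $L$ is equivalent to the following property: given that $B$ spells a separator on an interval, its restrictions to the left and right of that interval are independent.

Let $A$ be the event that $B$ spells a given separator on an interval within $(-\infty,0]$. Let $C$ be determined by finitely many $B_i$ to the left of that interval. We call
$$F=\mathbf 1_A\{\mathbf 1_C-P(C\mid A)\}$$
a *null function*. It satisfies $E[FH]=0$ for every bounded function $H$ of $B_1,B_2,\dots$.

For a function $H$ of finitely many $B_i$, let $\hat H(m)$ be its expectation when the mean of $Z$ is changed to the sequence $m$. This is an entire function of finitely many coordinates, bounded and Lipschitz for real $m$. It determines $H$, as one sees by letting each $m(i)\to\pm\infty$. Let $\hat H_k$ be its Taylor term of degree $k$ at zero, and let $e_0$ be the unit vector at site 0.

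### S1.1 Lemmas

**Lemma 1.** *(i) No real sequence $(v(i))_{i\le0}$ with infinitely many nonzero terms satisfies $\hat F(tv)=0$ for all real $t$ and all null functions $F$.*

*(ii) Some null function whose separator ends at site 0 satisfies $\lim_{t\to\infty}\hat F(te_0)\ne0$.*

*Proof.* (i) Replacing $v$ by $-v$ if necessary, assume that infinitely many terms are positive. The sequence $\mathbf 1\{v(i)>0\}$ spells a separator on some interval. Let $A$ be the event that $B$ agrees with it there. Take $C=\{B_j=1\}$, where $j$ is an earlier site with $v(j)>0$. As $t\to\infty$, $\hat F(tv)$ tends to $1-P(C\mid A)$ times the probability that $B_i=0$ at those sites of the interval where $v(i)=0$. Both factors are positive.

(ii) Otherwise $P(C\mid w1)=P(C\mid w)$ for every separator $w1$ and every $C$ to its left. If $L=0$, the word $w$ is empty, so the $B_i$ are independent and $Z$ is white noise.

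If $L\geq1$, write $w=w'0^j$, where $w'$ ends with 1. The identity also gives $P(C\mid w'0^{j+1})=P(C\mid w'0^j)$. Hence $P(C\mid w'0^j1)=P(C\mid w')$ for all $j$. Another 1 follows $w'$ almost surely, by Poincaré recurrence, and $w'0^j1$ is a separator. Thus $w'$ already separates past from future, contrary to the minimality of $L$. ∎

An *exponential polynomial of modulus* $\lambda>0$ is a finite sum $\sum_a p_a(n)z_a^n$, with polynomials $p_a$ and $|z_a|=\lambda$. If it is $O(\lambda_1^n)$ as $n\to\infty$ for some $\lambda_1<\lambda$, it vanishes on all of $\mathbb Z$.

**Lemma 2.** *The sequence $r$ has infinitely many nonzero terms, and $\lambda=\limsup_n|r(n)|^{1/n}<1$. If $\lambda>0$, there are $\lambda_1<\lambda$ and a nonzero real exponential polynomial $\tilde r$ of modulus $\lambda$ such that $r(n)=\tilde r(n)+O(\lambda_1^n)$ as $n\to\infty$.*

*Proof. Convergence to zero.* Let $\Omega_1$ be the invariant event that exceedances occur. On $\Omega_1$, let $S_n$ be the word spelled by $B$ from the $(L+1)$th most recent 1 up to time $n$. Then $S_n$ is a stationary Markov chain on a countable set. It is irreducible and aperiodic because all words have positive probability. Therefore $E[B_0B_n]\to(EB_0)^2/P(\Omega_1)$.

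By Plackett's identity, $r(n)$ converges, and its limit must be $\sigma\{0\}$. So $Z$ is a random constant plus an independent, nonzero, mixing Gaussian sequence. It is almost surely unbounded above. Hence $P(\Omega_1)=1$ and $r(n)\to0$.

*Exponential form.* Let $A=\{B_0=\dots=B_L=1\}$. For $n,m\ge1$, we have $\operatorname{Cov}(B_{-n},B_{L+m}\mid A)=0$. This covariance is an analytic function of
$$x=(r(n),\dots,r(n+L)),\qquad y=(r(m),\dots,r(m+L)),\qquad\rho=r(n+m+L).$$
Its derivative in $\rho$ is positive, and it vanishes when $(x,\rho)=0$ or $(y,\rho)=0$. The implicit function theorem gives $\rho=O(|x||y|)$ for large $n$ and $m$. With $r^*(n)=\sup_{j\ge n}|r(j)|$, we obtain $r^*(2n+L)=O(r^*(n)^2)$. Iteration gives $\lambda<1$.

Taking $m=1$ instead gives constants $\alpha_j$ with
$$r(n+L+1)=\sum_{j=0}^L\alpha_jr(n+j)+O(r^*(n)^2).$$
If $\lambda>0$, the series $\sum_{n\geq0}r(n)z^n$ therefore extends meromorphically to $|z|<\lambda^{-2}$. Its poles on the circle of convergence $|z|=\lambda^{-1}$ yield $\tilde r$.

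*Infinitely many nonzero terms.* Suppose that $m$ is the largest lag with $r(m)\neq0$. Put $p_n=P(B_m=B_{2m}=\dots=B_{nm}=1)$. On this event, the words $S_{jm}$ with $L+1\le j\le n$ have length at most $Lm+1$. Thus $p_n$ is eventually given by powers of a finite matrix, and the Hankel matrix $(p_{i+j})_{i,j\ge0}$ has finite rank.

The sequence $Z(jm)$ is one-dependent. It has the law of $a\eta_j+b\eta_{j-1}$, with independent standard normal $\eta_j$ and $ab\ne0$. Define
$$Kf(x)=E[\mathbf 1\{a\eta_1+bx>u\}f(\eta_1)].$$
Its adjoint $K^*$ in $L^2(\phi)$ is obtained by exchanging $a$ and $b$, and $p_{i+j}=\langle K^{*i}1,K^j1\rangle$. Moreover,
$$(Kf)'(x)=\frac b{|a|}\,(f\phi)\Big(\frac{u-bx}{a}\Big).$$
By Rolle's theorem and induction, a nontrivial combination of $1,K1,\dots,K^{n-1}1$ has at most $n-1$ zeros. So $\det[K^{j-1}1(x_l)]_{j,l\le n}$ has a constant nonzero sign on $x_1<\dots<x_n$. The same holds for $K^*$. The continuous Cauchy–Binet formula gives $\det(p_{i+j})_{i,j<n}\ne0$ for every $n$, a contradiction. ∎

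For a real matrix $M$ indexed by a finite set $I$, with nonzero principal minors, define the graded algebra
$$\mathcal A(M)=\mathbb R[\xi_i:i\in I]\big/\big(\xi_i(M\xi)_i:i\in I\big).$$
Part (iii) of the next lemma combines the differential equations of orthant probabilities (see Koyama and Takemura, 2015) with the lowest-order-term construction of de Boor and Ron (1990).

**Lemma 3.** *(i) The part of $\mathcal A(M)$ of degree $k$ has dimension $\binom{|I|}{k}$. A monomial basis remains a basis for nearby matrices, and coordinates in that basis depend smoothly on $M$.*

*(ii) If $I$ is the disjoint union of $J$ and $I'$, and the block $M_{I'J}$ is zero, then products of monomial bases of $\mathcal A(M_{JJ})$ and $\mathcal A(M_{I'I'})$ form a basis of $\mathcal A(M)$.*

*(iii) If a homogeneous polynomial $g$ of degree $k$ is nonzero in $\mathcal A(R_I)$, there is a function $H$ of $(B_i)_{i\in I}$ with $\hat H(m)=O(|m|^k)$ and $g(\partial)\hat H(0)\ne0$.*

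*Proof.* (i) A common complex zero of the relations, with support $J$, satisfies $M_{JJ}\xi_J=0$. The origin is therefore the only one. So the quadrics form a complete intersection, with Hilbert series $(1+t)^{|I|}$. In each degree, the ideal is the image of a linear map of constant rank that depends polynomially on $M$. This proves the second claim.

(ii) The relations indexed by $J$ are those of $\mathcal A(M_{JJ})$ plus terms of lower degree in $\xi_J$. The other relations are those of $\mathcal A(M_{I'I'})$. By induction on the degree in $\xi_J$, the products span. Their number equals the dimension.

(iii) Viewed as a function of the Gaussian vector $z$, $H$ has its $i$th distributional derivative supported on $\{z_i=u\}$. Differentiating the Gaussian density gives
$$(R_I\partial)_i\,\partial_i\hat H=(u-m(i))\,\partial_i\hat H.$$
Hence the lowest nonzero Taylor term of $\hat H$ is annihilated by every $\partial_i(R_I\partial)_i$. The functions $\hat H$ form a space of dimension $2^{|I|}$, so their lowest terms span a space of that dimension. By (i), this is the whole annihilator of the ideal. ∎

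Let $F$ be a null function and let $H$ be as in Lemma 3(iii). Translate $H$ by a large $n$ and expand $0=E[FH]$ in the cross-covariances, using Plackett's identity. The terms of degree below $k$ vanish, and so
$$\hat F_k\Big(\sum_{j\in I}r(n+j-\cdot)\,\partial_j\Big)\hat H(0)=O\Big(\max_{i,j}|r(n+j-i)|^{k+1}\Big),\tag{S1}$$
where $i$ ranges over the sites of $F$.

**Lemma 4.** *We have $\lambda>0$.*

*Proof.* Suppose that $\lambda=0$. Choose $d\geq0$ to maximize $b^d|r(d)|$, and let $b\to\infty$. By Lemma 2, this gives a sequence $d\to\infty$ along which $r(d)\ne0$ and $r(d+j)/r(d)\to0$ for every $j\ge1$.

We claim that for each $k$ there is a finite $I$, with $\min I=0$, such that $\xi_0^k\ne0$ in $\mathcal A(R_I)$. This is clear for $k=0$. If $I'$ works for $k$, take $I=\{0\}\cup(I'+d)$ and substitute $\xi_{l+d}=\xi'_l/r(d)$. After rescaling, the relations converge to those of $\mathcal A(R_{I'})$ together with $\xi_0(\xi_0+\xi_0')$. In the limit algebra, $\xi_0^{k+1}=(-1)^k\xi_0(\xi'_0)^k$, which is nonzero by Lemma 3(ii). By Lemma 3(i), $\xi_0^{k+1}$ is also nonzero for large $d$.

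Now apply Lemma 3(iii) with $g=\xi_0^k$. Put $n=d$ in (S1), divide by $r(d)^k$ and pass to the limit. We obtain $\hat F_k(e_0)=0$ for all $k$. Thus $\hat F(te_0)\equiv0$ for every null function, contrary to Lemma 1(ii). ∎

Define sequences $v_j(i)=\tilde r(j-i)$, for $i,j\in\mathbb Z$. They span a finite-dimensional real space $\mathcal V$. Every nonzero element of $\mathcal V$ has infinitely many nonzero terms at negative sites. Let $\mathcal N$ be the set of homogeneous polynomials $f$ on $\mathcal V$ such that
$$f\Big(\sum_{j\in I}\xi_jv_j\Big)=0\quad\text{in }\mathcal A(R_I),\text{ for every finite }I.$$
Its only constant member is zero.

**Lemma 5.** *(i) The origin is the only common zero of $\mathcal N$ in $\mathcal V$.*

*(ii) Let $f\in\mathcal N$ have degree $k$, let $J$ be finite, and let $\{\xi^\mu\}$ be a monomial basis of $\mathcal A(R_J)$. There are $f_\mu\in\mathcal N$, of degree $k-|\mu|$, such that, as polynomials in $x\in\mathcal V$ and $\xi$,*
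$$f\Big(x+\sum_{j\in J}\xi_jv_j\Big)\equiv f(x)+\sum_{0<|\mu|\le k}f_\mu(x)\,\xi^\mu\tag{S2}$$
*modulo the relations $\xi_j\{(R_J\xi)_j+x(j)\}$, $j\in J$.*

*Proof.* (i) Replace $r$ by $\tilde r$ on the left of (S1). The result is an exponential polynomial in $n$ of modulus $\lambda^k$. It is exponentially smaller than $\lambda^{kn}$, so it vanishes for all $n$, including $n=0$. Lemma 3(iii) then shows that the restriction of $\hat F_k$ to $\mathcal V$ lies in $\mathcal N$. A common zero $v$ of $\mathcal N$ thus has $\hat F(tv)\equiv0$ for all null functions. Apply Lemma 1(i).

(ii) The reduction in the proof of Lemma 3(ii) gives (S2) with homogeneous coefficients $f_\mu$. Setting $\xi=0$ identifies the first term. It remains to prove that $f_\mu\in\mathcal N$.

Fix a finite $I'$, and take $I=J\cup(I'+d)$ with $d$ large. Put $\epsilon_d=d^p\lambda^d$, where $p$ is the largest degree of the polynomials in $\tilde r$. Substitute $\xi_{l+d}=\xi'_l/\epsilon_d$, and set
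$$x_d=\epsilon_d^{-1}\sum_{l\in I'}\xi'_lv_{l+d}.$$
The coefficients of $x_d$ stay bounded in $\mathcal V$. After rescaling, the relations of $\mathcal A(R_I)$ differ by exponentially small coefficients from
$$\xi_j\{(R_J\xi)_j+x_d(j)\}\quad(j\in J),\qquad \xi'_l(R_{I'}\xi')_l\quad(l\in I').$$
These relations come from a bounded family of block triangular matrices with fixed diagonal blocks.

The polynomial $f(x_d+\sum_J\xi_jv_j)$ is zero in $\mathcal A(R_I)$. By Lemma 3(i) and compactness, its coordinates in the triangular algebra are exponentially small. By (S2) and Lemma 3(ii), so are the coordinates of each $f_\mu(x_d)$ in $\mathcal A(R_{I'})$.

Consequently, the coordinates of $f_\mu(\sum_l\xi'_lv_{l+d})$ are exponential polynomials in $d$ of modulus $\lambda^{k-|\mu|}$ that decay at a strictly faster exponential rate. They vanish for all $d$. Taking $d=0$ shows that $f_\mu\in\mathcal N$. ∎

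For a single site, the map $f\mapsto f_\mu$ is a divided difference operator of the type introduced by Demazure (1973).

### S1.2 Proof of Theorem 1

*Step 1: one site.* Put $q=1-\tilde r(0)$. Apply (S2) with $J=\{0\}$ and $x=v_0$. The relation becomes $\xi(1+\xi)=q\xi$, and the left side is $f(v_0)(1+\xi)^k$. The coefficient $f_1$ of $\xi$ therefore satisfies
$$f_1(v_0)=(1+q+\dots+q^{k-1})f(v_0).$$
If $q\ne-1$, induction on the degree shows that every member of $\mathcal N$ vanishes at $v_0$. This contradicts Lemma 5(i). Hence $\tilde r(0)=2$.

*Step 2: two sites.* For finite $J$, define a linear map of $\mathcal V$ by
$$s_Jx=x-\sum_{j\in J}(R_J^{-1}x_J)_j\,v_j.$$
Substitute $\xi=-R_J^{-1}x_J$ in (S2). This shows that $f(s_Jx)=f(x)$ wherever the members of $\mathcal N$ of lower degree vanish.

Suppose that $s_J$ has an eigenvalue of modulus different from one. The real and imaginary parts of an eigenvector span a nonzero invariant subspace. On it, the powers of $s_J$ or of its inverse tend to zero. By induction on the degree, each $f\in\mathcal N$ is invariant on this subspace and therefore vanishes there. This contradicts Lemma 5(i), so all eigenvalues have modulus one.

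Take $J=\{0,d\}$, and write $\rho=r(d)$, $a=\tilde r(d)$ and $b=\tilde r(-d)$. Apart from the eigenvalue 1, $s_J$ has the same eigenvalues as
$$\begin{pmatrix}1&0\\0&1\end{pmatrix}-\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}^{-1}\begin{pmatrix}2&a\\b&2\end{pmatrix}.$$
The determinant and trace of this matrix are
$$1+\frac{\rho a+(\rho-a)b}{1-\rho^2}\qquad\text{and}\qquad2-\frac{4-\rho(a+b)}{1-\rho^2}.$$
The determinant is $\pm1$ and tends to 1 by Lemma 2. The trace lies in $[-2,2]$. For all large $d$, it follows that
$$\rho(a+b)=ab,\qquad4\rho^2\le ab\le4.\tag{S3}$$

*Step 3: the form of $r$.* Let $\zeta$ be the vector of the numbers $z_a/\lambda$ occurring in $\tilde r$, and let $\mathbb T$ be the compact group that it generates. The components of $\mathbb T$ are cosets of a torus, and they correspond to residue classes of $n$. Every tail of $(\zeta^n)$ is dense in $\mathbb T$.

On each component, $\lambda^{-n}\tilde r(n)$ and $\lambda^n\tilde r(-n)$ are polynomials in $n$ whose coefficients are trigonometric polynomials in $\zeta^n$. There are two possibilities.

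- Their product is identically zero. Then (S3) makes $r$ eventually zero on the residue class, so $\tilde r$ vanishes on it too.
- Their product is not identically zero. It is bounded by (S3), so both factors have degree zero in $n$.

In either case $\tilde r(n)=\lambda^n\kappa(\zeta^n)$, for a real trigonometric polynomial $\kappa$ on $\mathbb T$.

Set $\gamma=0$ on components of the first kind. On the others, set $\gamma(\theta)=\kappa(\theta)/\kappa(\theta^{-1})$ wherever both terms are nonzero. By (S3) and density, this ratio is positive. Thus $\gamma$ is continuous on an open set $U$ of full Haar measure. For large $n$ with $\zeta^n\in U$, (S3) reads
$$r(n)=\frac{\kappa(\zeta^n)\lambda^n}{1+\gamma(\zeta^n)\lambda^{2n}}.\tag{S4}$$

The logarithm of the modulus of a nonzero trigonometric polynomial on a torus is integrable. By the Borel–Cantelli lemma, almost every $\theta$ has $\zeta^j\theta\in U$ for all $j\ge0$ and $\lambda^{2j}\gamma(\zeta^j\theta)\to0$. Some term of this sequence is positive, because $\tilde r\neq0$ and the orbit visits every component. Shift $\theta$ to the last index at which the maximum is attained. Then
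$$\gamma(\theta)>\lambda^{2j}\gamma(\zeta^j\theta)\geq0\qquad\text{for all }j\ge1.\tag{S5}$$

*Step 4: imaginary correlations.* Take $F$ from Lemma 1(ii), depending on the sites $I=\{-N,\dots,0\}$. Let $Y$ be standard normal and jointly Gaussian with these sites, with covariance vector $w$. Then $E[Fe^{isY}]=e^{-s^2/2}\hat F(isw)$. Since $EF=0$, Fourier inversion gives, for $w^\top R_I^{-1}w<1$,
$$E[F\,\mathbf 1\{Y>u\}]=\Gamma(w):=\frac1{2\pi i}\int_{\mathbb R}\hat F(isw)\,e^{-s^2/2-isu}\,\frac{ds}s.$$
We have $|\hat F(m)|\le\exp\{\tfrac12(\operatorname{Im}m)^\top R_I^{-1}\operatorname{Im}m\}$. Hence $\Gamma$ is holomorphic where $(\operatorname{Re}w)^\top R_I^{-1}\operatorname{Re}w<1$. This domain contains all purely imaginary vectors.

For $\theta'$ near $\theta$, define the vector $w(t,\theta')$ by
$$w_{-j}(t,\theta')=\frac{\kappa(\zeta^j\theta')\lambda^jt}{1+\gamma(\zeta^j\theta')\lambda^{2j}t^2},\qquad0\le j\le N.$$
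By (S4), $\Gamma(w(\lambda^n,\zeta^n))=E[FB_n]=0$ for large $n$ with $\zeta^n$ near $\theta$. The Taylor coefficients of $t\mapsto\Gamma(w(t,\theta'))$ are continuous in $\theta'$. If those of order below $k$ vanish on a neighborhood of $\theta$, divide by $\lambda^{kn}$ and let $n\to\infty$ with $\zeta^n\to\theta'$. The $k$th coefficient then vanishes on the same neighborhood.

By analytic continuation, $\Gamma(w(-i\tau,\theta))=0$ for $0\le\tau<\gamma(\theta)^{-1/2}$. Here $w(-i\tau,\theta)=-i\nu$ with $\nu$ real, so
$$\int_{\mathbb R}\hat F(s\nu)\,e^{-s^2/2-isu}\,\frac{ds}s=0.$$
Let $\tau$ increase to $\gamma(\theta)^{-1/2}$. By (S5), $|\nu_0|\to\infty$ while the other coordinates stay bounded. Therefore $\hat F(s\nu)=\hat F(s\nu_0e_0)+O(|s|)$, and the integral equals
$$\pm\Big\{\lim_{t\to\infty}\hat F(te_0)-\lim_{t\to-\infty}\hat F(te_0)\Big\}\log|\nu_0|+O(1).$$
The second limit is zero because $F$ contains the factor $B_0$. The first is nonzero by the choice of $F$. This contradiction proves Theorem 1. ∎

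## S2 Theorem 2

Let $k\in\{1,2,\dots,\infty\}$ be the supremum of the integers $j$ with $\int\omega^{2j}d\sigma<\infty$. The paths of $Z$ are locally absolutely continuous. For almost every $t$, their derivative agrees almost surely with the mean-square derivative. We write $f[t_1,\dots,t_j]$ for divided differences and $\Delta(\mathbf t)=\prod_{i<j}(t_j-t_i)$. The letters $c$ and $C$ denote positive constants.

Let $\mathbb H$ be the closed linear span of $Z$, identified with the Hermitian functions in $L^2(\sigma)$. Let $\mathbb H_0$ be the dense subspace of compactly supported functions. For $V\in\mathbb H_0$, the function $t\mapsto E[VZ(t)]$ is smooth. Denote its $j$th derivative at zero by $\ell_j(V)$. The functionals $\ell_j$ are linearly independent, since $\sigma$ has infinite support.

For each $n$, we can therefore choose a standard normal vector $V\in\mathbb H_0^n$ such that $g(t)=E[VZ(t)]$ has nonzero Wronskian at zero. We call $V$ an *$n$-frame*. Put $G_{\mathbf t}=(g_j(t_i))$. The matrix of divided differences of $g$ is uniformly invertible near zero. So, for some $\epsilon_0>0$, all increasing $\mathbf t\in[0,\epsilon_0]^n$ and all $f$,
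$$|G_{\mathbf t}^{-1}f(\mathbf t)|\le C\max_i|f[t_1,\dots,t_i]|.\tag{S6}$$
The process $Y=Z-V\cdot g$ is independent of $V$. Let $v_{\mathbf t}$ be the vector for which the path $z_{\mathbf t}=Y+v_{\mathbf t}\cdot g$ equals $u$ at $t_1,\dots,t_n$.

### S2.1 Lemmas

The first lemma is a Rice formula for absolutely continuous paths.

**Lemma 6.** *Almost surely, $Z$ has a nonzero derivative at every point where it equals $u$. For measurable $\Theta\ge0$, summing over increasing $n$-tuples of crossings in $[0,\epsilon_0]$,*
$$E\Big[\sum\Theta(\mathbf t,Z)\Bigm|Y\Big]=\int\phi_n(v_{\mathbf t})\,\frac{\prod_i|z_{\mathbf t}'(t_i)|}{|\det G_{\mathbf t}|}\,\Theta(\mathbf t,z_{\mathbf t})\,d\mathbf t,\tag{S7}$$
*where $\phi_n$ is the standard normal density on $\mathbb R^n$. The integrand has expectation*
$$p_{\mathbf t}\,E\Big[\Theta(\mathbf t,Z)\prod_i|Z'(t_i)|\Bigm|Z(\mathbf t)=u\Big].$$
*Here $p_{\mathbf t}$ is the density of $Z(\mathbf t)$ at $(u,\dots,u)$, and the conditioning is by Gaussian regression.*

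*Proof.* Take a 1-frame. The equation $Z(t)=u$ reads $(u-Y(t))/g(t)=V$. An absolutely continuous function maps the set where its derivative is zero or undefined to a null set. Since $V$ has a density, the first claim follows on $[0,\epsilon_0]$, and everywhere by stationarity.

For general $n$, the map $\mathbf t\mapsto v_{\mathbf t}$ is differentiable wherever $Y$ is differentiable at each $t_i$. Its derivative is $-G_{\mathbf t}^{-1}\operatorname{diag}(z_{\mathbf t}'(t_i))$. The change of variables formula, counted with multiplicity, holds on any measurable set of differentiability points (Federer, 1969,§§3.1.8 and 3.2.5). This gives (S7).

For fixed $\mathbf t$, the affine change of variables from $V$ to $Z(\mathbf t)$, given $Y$, disintegrates the law of $Z$. This disintegration is weakly continuous in the prescribed values, so it agrees everywhere with Gaussian regression. ∎

As in Ancona and Letendre (2021), we describe nearby crossings through divided differences. Given $Z(\mathbf t)=u$, set
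$$D(t)=(-1)^{n-1}\frac{Z(t)-u}{\prod_i(t-t_i)}=(-1)^{n-1}Z[t_1,\dots,t_n,t].$$
The $t_i$ are consecutive crossings, the first of them upward, exactly when $D>0$ on $[t_1,t_n]$. By Lemma 6, such tuples have intensity
$$j_n(\mathbf t)=p_{\mathbf t}\,\Delta(\mathbf t)^2\,E\Big[\prod_iD(t_i)\,\mathbf 1\{D>0\text{ on }[t_1,t_n]\}\Bigm|Z(\mathbf t)=u\Big].\tag{S8}$$
Where $j_n(\mathbf t)>0$, let $P_{\mathbf t}$ be the conditional Gaussian law reweighted by the variable inside this expectation. It is the law of $Z$ given the tuple.

Let $T_1<T_2<\cdots$ be the crossings after time zero, and put $\mathbf T=(T_1,\dots,T_n)$. By Campbell's formula, memory $L$ has three consequences.

- **(M1)** For $n=L+3$, $j_n$ is almost everywhere a function of $(t_1,\dots,t_{n-1})$ times a function of $(t_2,\dots,t_n)$.
- **(M2)** For $n>L$ and almost every $\mathbf t$ with $j_n(\mathbf t)>0$, the restrictions of $B$ to $(-\infty,t_1)$ and $(t_n,\infty)$ are independent under $P_{\mathbf t}$.
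- **(M3)** For $n>L$, the restrictions of $B$ to $(-\infty,0)$ and $(T_n,\infty)$ are independent given $B(0)$ and $\mathbf T$.

For (M3), note that being the first crossing after zero is a condition on that crossing and its past.

**Lemma 7.** *For small $\epsilon$ and all $\eta>0$, the event*
$$T_n\le\epsilon\quad\text{and}\quad|Z(t)-u|<\eta\prod_{i\le n}|t-T_i|\ \text{ for some }t\in[0,T_n]$$
*has probability at most $C\eta$.*

*Proof.* Call a crossing $\tau$ *$(s,\delta)$-flat on the right* if $(\tau,\tau+s)$ contains no crossing and
$$\inf_{0<x\le s}|Z(\tau+x)-u|/x\le\delta.$$
Define flatness on the left by reflection.

Given $Z(0)=u$, the variable $Z'(0)$ is a nondegenerate Gaussian. The path is $Z'(0)\,r'(\cdot)/r''(0)$ plus an independent process, and $r'(x)/r''(0)\ge x/2$ for small $x>0$. With that process fixed and $s$ small, both the infimum and the supremum of $(Z(x)-u)/x$ over $(0,s]$ increase at rate at least $1/2$ in $Z'(0)$. Flatness thus confines $Z'(0)$ to a set of length at most $4\delta$. By Lemma 6, $(s,\delta)$-flat crossings have intensity at most $C\delta$. The bound is uniform in small $s$, which may depend on the location of the crossing.

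Now consider a point $t$ as in the statement. If $t<T_1$, then $T_1$ is $(T_1,\eta)$-flat on the left. Otherwise $t$ lies between consecutive crossings whose distance belongs to $(2^{-j},2^{1-j}]$ for some $j$. The nearer one is $(2^{-j},2^{1-j}\eta)$-flat on the side containing $t$. Summing over $j$ proves the lemma. ∎

For the next two lemmas, assume $k<\infty$, fix $n>k$, and put $N=n(n+1)$. Let $A_\epsilon$ be the event that $Z-u$ alternates in sign on the grid $0,\epsilon/n,\dots,\epsilon$, starting with a negative value. On this event $T_n\le\epsilon$. Write $Q_\epsilon=P(\cdot\mid A_\epsilon)$ and $\mathbf X=(Z,Z',\dots,Z^{(k)})$.

**Lemma 8.** *For small $\epsilon$, we have $P(A_\epsilon)\ge c\epsilon^N$, and $E_{Q_\epsilon}U^2\le C\,EU^2$ for all $U\in\mathbb H$. As $\epsilon\to0$, $\mathbf X(0)\to(u,0,\dots,0)$ in $L^2(Q_\epsilon)$.*

*Proof.* Let $\Sigma$ be the covariance matrix of the grid values. For an $(n+1)$-frame, $\Sigma\ge GG^\top$. Hence (S6) gives $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le C$ and $\|\Sigma^{-1}\|\le C\epsilon^{-2n}$. Since $\det\Sigma\le1$, the density of the grid values is bounded below on the ball of radius $\epsilon^n$ about $u\mathbf 1$. This gives the first bound.

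In standardized coordinates $\chi\in\mathbb R^{n+1}$, the event $A_\epsilon$ is a cone whose apex $a$ stays bounded. Along each unit direction $\theta$ from the apex, the radius has density proportional to $s^ne^{-|a+s\theta|^2/2}$. Thus $E_{Q_\epsilon}|\chi|^2\le C$. Regressing $U$ on $\chi$ gives the second bound.

Fix $j\le k$. On $A_\epsilon$, the $j$th difference quotients of $Z-u$ starting at $0$ and at $\epsilon/n$ have opposite signs. Each differs from $(Z-u)^{(j)}(0)$ by an element of $\mathbb H$ that tends to zero. The second bound finishes the proof. ∎

Put $M=N+n+3$ and $\mathbb H_M=\{V\in\mathbb H_0:\ell_j(V)=0\text{ for }0\le j<M\}$.

**Lemma 9.** *The space $\mathbb H_M$ is dense in the orthogonal complement of $\mathbf X(0)$ in $\mathbb H$. Let $W$ be a finite standard normal vector with coordinates in $\mathbb H_M$. Under $Q_\epsilon$, the law of $(W,\mathbf T)$ is within total variation distance $o(1)$ of the product of the standard normal law and the law of $\mathbf T$.*

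*Proof.* An element orthogonal to $\mathbb H_M$ acts on $\mathbb H_0$ as a combination of $\ell_0,\dots,\ell_{M-1}$. It is therefore a polynomial in $L^2(\sigma)$, and its degree is at most $k$. This proves the first claim.

Choose an $n$-frame $V$ independent of $W$. This is possible because subtracting projections on $W$ leaves $\ell_0,\dots,\ell_{n-1}$ unchanged. Write
$$Z=Y_0+W\cdot h+V\cdot g,$$
with independent terms. By the definition of $\mathbb H_M$, $\|h\|_{C^n[0,\epsilon]}\le C\epsilon^{M-n}$.

Given $Y_0$ and $W=w$, let $\mu_w$ be the subprobability law of $\mathbf T$ on $A_\epsilon$. Its density is the integrand of (S7), where $\Theta$ indicates that the path belongs to $A_\epsilon$ and first reaches $u$ at $t_1,\dots,t_n$. Write $v_w$ and $z_w$ for the corresponding $v_{\mathbf t}$ and $z_{\mathbf t}$.

Set $\eta=\epsilon^{N+1}$, and let $|w|,|w'|\le1/\epsilon$. By (S6), $|v_w-v_{w'}|\le C\epsilon\eta$. The smooth function $z_w-z_{w'}$ vanishes at each $t_i$, and its $n$th derivative is at most $C\epsilon\eta$ in absolute value on $[0,\epsilon]$. Hence
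$$|z_w(t)-z_{w'}(t)|\le C\epsilon\eta\prod_i|t-t_i|,\qquad0\le t\le\epsilon.$$

Call $\mathbf t$ *good* for $w$ if

- $|v_w|\le1/\epsilon$;
- $|z_w-u|\ge\eta$ on the grid;
- $|z_w(t)-u|\ge\eta\prod_i|t-t_i|$ on $[0,t_n]$.

For good $\mathbf t$, replacing $w$ by $w'$ preserves the signs on the grid and on $[0,t_n]$. It changes $\phi_n(v_w)$ and each slope $z_w'(t_i)$ by a factor $1+O(\epsilon)$. So the density of $\mu_{w'}$ at $\mathbf t$ is at least $1-C\epsilon$ times that of $\mu_w$.

By Lemma 7 and Gaussian tail bounds, the expected $\mu_W$-mass of tuples that are not good is $O(\eta)$. The probability that $|W|>1/\epsilon$ is also $O(\eta)$. For an independent copy $W'$, symmetry gives
$$E\|\mu_W-\mu_{W'}\|\le C\epsilon P(A_\epsilon)+C\eta.$$
By Lemma 8, this is $o(P(A_\epsilon))$. Averaging over $Y_0$ and $W'$ and dividing by $P(A_\epsilon)$ proves the second claim. ∎

### S2.2 Proof of Theorem 2

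Suppose that the durations have memory $L$.

*Step 1: the case $k=\infty$.* The paths are smooth. As $\mathbf t\to0$, the divided differences $Z[t_1,\dots,t_i]$ converge to $Z^{(i-1)}(0)/(i-1)!$. Any finite set of these derivatives is nondegenerate. Thus $p_{\mathbf t}\Delta(\mathbf t)$ has a positive limit.

Under the conditioning in (S8), $D$ becomes uniformly close on $[t_1,t_n]$ to one nondegenerate Gaussian variable, and all its moments stay bounded. Therefore, for every $n$,
$$j_n(\mathbf t)/\Delta(\mathbf t)\longrightarrow c_n\in(0,\infty)\qquad\text{as }\mathbf t\to0.\tag{S9}$$

Take $n=L+3$ and $\mathbf t=\epsilon\mathbf x$. Use two values $x_1\neq x_1'$ of the first coordinate and two values $x_n\neq x_n'$ of the last. Then (M1) and (S9) give, for almost every choice,
$$\frac{(x_n-x_1)(x_n'-x_1')}{(x_n'-x_1)(x_n-x_1')}=1.$$
This is false. Hence $k<\infty$.

*Step 2: $\mathbf X$ is a Markov process.* Fix $n>\max(k,L)$ and $s<0<t$, and let $\epsilon<t$. The event $A_\epsilon$ is determined by $B(0)$, $\mathbf T$ and the values of $B$ after $T_n$. By (M3), $B(s)$ and $B(t)$ are independent given $\mathbf T$ under $Q_\epsilon$.

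Let $U_s$ be the residual of $Z(s)$ after regression on $\mathbf X(0)$. Let $m_s$ be the regression function evaluated at $(u,0,\dots,0)$. Define $U_t$ and $m_t$ in the same way. We claim that $E[U_sU_t]=0$, and we may assume that both residuals are nonzero.

By Lemma 9, there are $\tilde U_s,\tilde U_t\in\mathbb H_M$ within $L^2$ distance $\delta$ of the residuals. Under $Q_\epsilon$, this pair asymptotically keeps its original law and is independent of $\mathbf T$, in total variation. Lemma 8 and Chebyshev's inequality then give
$$\lim_{\delta\to0}\limsup_{\epsilon\to0}Q_\epsilon\big(B(s)\ne\mathbf 1\{m_s+\tilde U_s>u\}\big)=0,$$
and likewise at $t$. It follows that $Q_\epsilon(B(s)=1\mid\mathbf T)$ tends in $L^1(Q_\epsilon)$ to $P(m_s+U_s>u)$, with the corresponding limit at $t$. The joint probability converges as well. Conditional independence yields
$$P(m_s+U_s>u,\ m_t+U_t>u)=P(m_s+U_s>u)\,P(m_t+U_t>u).$$
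By Plackett's identity, $E[U_sU_t]=0$.

The past and future of $Z$ are thus independent given $\mathbf X(0)$. A nondegenerate, mean-square continuous, stationary Gaussian Markov process solves a linear stochastic differential equation with constant coefficients (Doob, 1944). The first $k$ coordinates of $\mathbf X$ are differentiable and the last is not. Therefore
$$dZ^{(k)}=\mathbf a\cdot\mathbf X\,dt+c_0\,d\beta,\tag{S10}$$
where $\beta$ is a Brownian motion and $c_0>0$.

*Step 3: crossings that merge into $k$-fold zeros.* Put $m=L+1$ and $n=k(m+1)$. Choose increasing vectors $\mathbf x^\epsilon$, with $\epsilon\mathbf x^\epsilon$ outside the null set in (M2), so that exactly $k$ coordinates converge to each of $0,1,\dots,m$. Define
$$Z_\epsilon(x)=\frac{Z(\epsilon x)-u}{c_0\,\epsilon^{k+1/2}}.$$
Let $\mathbb B$ be the $k$-fold integral from zero of a two-sided Brownian motion. By (S10), $Z_\epsilon$ minus its Taylor polynomial of degree $k$ converges in law to $\mathbb B$, locally in $C^k$. The convergence is joint with $\mathbf X(0)$, and the two are independent in the limit.

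We now condition on $Z(\epsilon\mathbf x^\epsilon)=u$. Express the first $k+1$ constraints through divided differences of $Z$. These converge to a nonsingular linear function of $\mathbf X(0)$. Subtract from $Z_\epsilon$ its interpolating polynomial at the same $k+1$ nodes. The remainder converges to $\mathbb B(x)-\mathbb B(1)x^k$, and it equals $Z_\epsilon$ under the conditioning.

Express the other constraints through divided differences of this remainder within each group of nodes. Their limiting covariance matrix is nonsingular. By the regression formula, the conditioned $Z_\epsilon$ converges locally in $C^k$ to a Gaussian process $R$. This process is $\mathbb B(x)+yx^k$, with a flat prior on $y$, conditioned to have zeros of order $k$ at $1,\dots,m$.

Up to a deterministic factor, $D(\epsilon x)$ converges jointly, uniformly on $[0,m]$, to
$$D_0(x)=(-1)^{n-1}R(x)\Big/\prod_{j=0}^m(x-j)^k.$$
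Indeed, at most $k+1$ nodes of the divided difference merge at any point. On $[0,m]$, adding a multiple of $\prod_j(x-j)^k$ is a Cameron–Martin shift of $R$, and it adds a constant to $D_0$. So $\min_{[0,m]}D_0$ has no atoms, and it is positive with positive probability.

The rescaled weights in (S8) are uniformly integrable. Hence, under $P_{\epsilon\mathbf x^\epsilon}$, the process $Z_\epsilon$ converges to the law $P_*$ obtained from that of $R$ by reweighting with
$$\prod_{j=0}^ma_j^k\;\mathbf 1\{D_0>0\text{ on }[0,m]\},\qquad a_j=|R^{(k)}(j)|.$$
By (M2), the signs of $R(-x)$ and $R(m+x')$ are independent under $P_*$, for all $x,x'>0$.

Given the path on $[0,m]$, the two outer pieces evolve freely and independently. Each of these signs agrees with the sign just beyond the adjacent endpoint, with respective probabilities $\Phi(\alpha a_0)$ and $\Phi(\alpha'a_m)$. Here $\alpha=\sqrt{(2k+1)/x}$ and $\alpha'=\sqrt{(2k+1)/x'}$. Thus
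$$\operatorname{Cov}_*\{\Phi(\alpha a_0),\Phi(\alpha'a_m)\}=0\qquad\text{for all }\alpha,\alpha'>0.$$
Differentiate in $\alpha$ and $\alpha'$, and apply uniqueness of Laplace transforms in $(a_0^2,a_m^2)$. We conclude that $a_0$ and $a_m$ are independent under $P_*$.

*Step 4: the transition operator.* The vector $(\mathbb B,\dots,\mathbb B^{(k)})$ is Markov. So, before reweighting, the pieces of $R$ between consecutive integers are independent given the $k$th derivatives at the integers.

Translate one piece to $[0,1]$, and change its sign if needed so that it is required to be positive. If its endpoint amplitudes are $a$ and $b$, it has the law of $P_{a,b}+\mathbb B^\circ$, where
$$P_{a,b}(x)=\frac{x^k(1-x)^k}{k!}\{a(1-x)+bx\}$$
and $\mathbb B^\circ$ is the bridge whose derivatives of orders $0,\dots,k$ vanish at both ends. The transition density is proportional to $\exp\{-\frac12\int_0^1(P_{a,b}^{(k+1)})^2\}$. Integration by parts gives
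$$\int_0^1\big(P_{a,b}^{(k+1)}\big)^2=\big[P_{a,b}^{(k+1)}P_{a,b}^{(k)}\big]_0^1=(k+1)^2(a^2+b^2)-2(k+1)ab.$$
Let $\Pi(a,b)=P(P_{a,b}+\mathbb B^\circ>0\text{ on }(0,1))$, and define for $a,b>0$
$$K(a,b)=(ab)^{k/2}\exp\Big\{-\frac{(k+1)^2}2(a^2+b^2)+(k+1)ab\Big\}\,\Pi(a,b).$$
For $k=1$, this is a symmetrized form of the kernel of McKean (1963). Under $P_*$, the density of $(a_0,a_m)$ is proportional to $(a_0a_m)^{k/2}K^m(a_0,a_m)$, where $K^m$ is the $m$th operator power. By Step 3, $K^m$ has rank one.

The bridge is reversible, so $K$ is symmetric. It is also square integrable, because $k\ge1$. A self-adjoint compact operator has the same rank as its powers, so $K$ has rank one. Thus $e^{(k+1)ab}\,\Pi(a,b)$ is almost everywhere a function of $a$ times a function of $b$.

On the other hand, $\mathbb B^\circ(x)/\{x(1-x)\}^k$ is almost surely bounded. Hence $\Pi(a,b)\in[1/2,1]$ whenever $a$ and $b$ are large. The factorization would give
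$$e^{(k+1)(a-a')(b-b')}\le4$$
for almost all large $a,a',b,b'$, which is impossible. This proves Theorem 2. ∎

## S3 Proof of Proposition 1

Consecutive upcrossings $s_1<\dots<s_n$ correspond to $2n-1$ consecutive crossings $s_1<y_1<s_2<\dots<y_{n-1}<s_n$, the first of which is upward. The derivation of (S9) did not use finite memory. So, as $\mathbf s\to0$, their intensity is a positive constant times
$$\{1+o(1)\}\,\Delta(\mathbf s)\int_{s_1<y_1<\dots<y_{n-1}<s_n}\Delta(\mathbf y)\prod_{i,j}|y_i-s_j|\,d\mathbf y.$$
By the Dixon–Anderson formula (Anderson, 1991), the integral equals $\Delta(\mathbf s)^3/(2n-1)!$. The intensity is therefore asymptotic to a positive multiple of $\Delta(\mathbf s)^4$.

If the upcrossing intervals were Markov of order $L$, this intensity would factor as in (M1) for $n=L+3$. The positive cross-ratio in Step 1 of Section S2.2 would then have fourth power one, which is false. ∎
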